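# A self-rescaling interior-point algorithm for the $P_*(\kappa)$-horizontal linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $P_*(\kappa)$-horizontal linear complementarity problem, Bouafia and Yassine obtained the iteration bounds $\mathbf O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ and $\mathbf O((1+2\kappa)\sqrt n\log\frac n\epsilon)$. We give an algorithm whose bound involves the square root of the handicap of a diagonally rescaled problem, although the rescaling is not known in advance. As in their method, the point $x=y=e$ is assumed feasible. Suppose that some positive diagonal scaling with condition number $R$ has handicap at most $\bar\kappa$. Given $\bar\kappa$, but neither the scaling nor $R$, the algorithm reaches $x^Ty\le\epsilon$ in
$$\mathbf O\Big(\sqrt{(1+\bar\kappa)n}\,\log\frac{nR}{\epsilon}+n\log R\Big)$$
iterations. Each iteration solves at most two linear systems in exact arithmetic. Given only $\kappa$, a restarted version needs $\mathbf O\big(\sqrt{1+\kappa^*}\,(\sqrt n\log\frac n\epsilon+n^2\log(n(1+\kappa)))\big)$ iterations. Here $\kappa^*\le\kappa$ is the infimum of the handicap over all such scalings, and it can be exponentially smaller than $\kappa$.

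**Mathematics Subject Classification.** 90C33, 90C51.

**Keywords.** Horizontal linear complementarity problem, kernel function, optimized handicap, interior-point methods, complexity bound.

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $x,y\in\mathbb R^n$ with
$$-Mx+Ny=q,\qquad (x,y)\ge0,\qquad xy=0. \tag{1}$$
Put $W=\{(\Delta x,\Delta y):-M\Delta x+N\Delta y=0\}$. For a positive vector $\omega$, let $\kappa(\omega)$ be the least $k\ge0$ such that
$$(1+4k)\sum_{i:\,\Delta x_i\Delta y_i\ge0}\omega_i\Delta x_i\Delta y_i+\sum_{i:\,\Delta x_i\Delta y_i<0}\omega_i\Delta x_i\Delta y_i\ge0\quad\text{for all }(\Delta x,\Delta y)\in W. \tag{2}$$
With $e$ the vector of ones, $\kappa(e)$ is the *handicap* of the pair $(M,N)$, and (1) is a $P_*(\kappa)$-HLCP if $\kappa(e)\le\kappa$. The number $\kappa(\omega)$ is the handicap of the equivalent problem in the variables $x$ and $\omega y$. We write
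$$\kappa^*=\inf_{\omega>0}\kappa(\omega),\qquad R(\omega)=\frac{\max_i\omega_i}{\min_i\omega_i}.$$

The class $P_*(\kappa)$ is due to Kojima *et al.* [6], whose interior-point method (IPM) has an iteration bound proportional to $(1+\kappa)\sqrt n$. Kernel-based IPMs for this class were analyzed by Wang and Bai [13] and by Lesaja and Roos [9]. In 2014, Potra [12] attained the factor $(1+\kappa)\sqrt n$ in a wide neighborhood of the central path.

In 2023, Bouafia and Yassine [1] introduced a multi-parametric kernel function. Starting from $x=y=e$, they obtained the bound $\mathbf O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ for large updates, and the same bound without $\log n$ for small updates.

In 2026, two papers improved the dependence on $\kappa$ for the standard problem, where $N=I$. E.-Nagy and Végh [4] introduced the *optimized handicap* $\kappa^*$ and gave an algorithm whose running time is linear in $\kappa^*$ and polynomial in the input length. It searches for $\omega$ by the ellipsoid method and uses a run of an IPM as the separation oracle, so the costs of the two methods multiply.

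Ma, Végh and Vladu [10] showed that $\mathbf O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ iterations reduce the gap by a constant factor. They also observed that their method, used inside the ellipsoid scheme, gives a dependence on $\sqrt{1+\kappa^*}$ with larger polynomial factors.

In this paper the search for a scaling takes place inside the IPM, and its cost is additive. We use the kernel function
$$\psi(t)=-\log t^2-\log(2-t^2),\qquad 0<t<\sqrt2, \tag{3}$$
which has a barrier at both ends of its domain. Assume that $x=y=e$ is feasible. Given a number $\bar\kappa$, our algorithm needs
$$\mathbf O\Big(\sqrt{(1+\bar\kappa)n}\,\log\frac{nR(\omega)}{\epsilon}+n\log R(\omega)\Big)\quad\text{iterations}, \tag{4}$$
simultaneously for every $\omega$ with $\kappa(\omega)\le\bar\kappa$ (Theorem 1). Given only $\kappa$, a restarted version needs
$$\mathbf O\Big(\sqrt{1+\kappa^*}\,\Big(\sqrt n\log\frac n\epsilon+n^2\log\big(n(1+\kappa)\big)\Big)\Big)\quad\text{iterations} \tag{5}$$
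(Theorem 2).

For $\bar\kappa=\kappa$ and $\omega=e$, the bound (4) is $\mathbf O(\sqrt{(1+\kappa)n}\log\frac n\epsilon)$, which already improves the rates in [1, 10]. The main point is the freedom in $\omega$. In (5), the original parameter $\kappa$ occurs only inside a logarithm, in a term that does not depend on $\epsilon$.

Several ideas come from earlier work. Our descent steps are potential-reduction steps in the tradition of [7, 8]. That a stalled IPM yields a vector violating the handicap inequality goes back to Illés, Nagy and Terlaky [5], and such vectors are used in [4] as linear cuts on $\omega$. Alternating progress steps with multiplicative rescalings is familiar from Chubanov's method [2], and Mądry [11] increased the weights of coordinates that obstruct an interior-point step. The key step here is Lemma 6. It turns a stalled step into a reweighting that makes progress toward every good scaling, at a constant cost in potential and without moving the iterate.

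Section 2 states the algorithm. Section 3 treats the kernel function and the weighted handicap. Section 4 analyzes the two kinds of step, and Section 5 derives the iteration bounds. Section 6 contains an example, and Section 7 concludes.

Products, quotients and powers of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|f\|_\omega^2=\sum_i\omega_if_i^2$, and $f_J$ for the restriction of $f$ to an index set $J$. Logarithms are natural. Throughout, $(M,N)$ is a $P_*(\kappa)$ pair, $n\ge2$, $0<\epsilon\le1$, and arithmetic is exact.

## 2. The generic interior-point algorithm for $P_*(\kappa)$-HLCP

We assume that $-Me+Ne=q$. Any strictly feasible point $(x^0,y^0)$ can be moved to $(e,e)$ by dividing the variables by $x^0$ and $y^0$. This may change $\kappa$, but it does not change $\kappa^*$.

The algorithm aims at the weighted centering equation $xy=\mu u$, and it updates both the number $\mu>0$ and the vector $u>0$. For a parameter $\nu\ge6\sqrt n$, define
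$$v=\sqrt{\frac{xy}{\mu u}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \Phi=\nu\log\mu+\Psi(v). \tag{6}$$
We call $(x,y,\mu,u)$ *admissible* if all its entries are positive, $-Mx+Ny=q$, and $v_i<\sqrt2$ for all $i$. At an admissible point we put
$$\gamma_i=\frac{2}{2-v_i^2}>1,\qquad \Gamma=\nu+\sum_{i=1}^n\gamma_i .$$

To a direction $h=(\Delta x,\Delta y,\theta)\in W\times\mathbb R$ we attach the vectors
$$\xi=\frac{\Delta x}{x},\qquad \eta=\frac{\Delta y}{y},\qquad r=\xi+\eta+\theta e,\qquad b=\xi-\eta, \tag{7}$$
and the forms
$$\ell(h)=\sum_i(\gamma_i-2)r_i-\nu\theta,\qquad \|h\|_*^2=\sum_i\gamma_i^2r_i^2+\sum_i\gamma_ib_i^2+\Gamma\theta^2. \tag{8}$$
The second form is positive definite. The search direction and its length are
$$h=\operatorname*{argmin}_{h'\in W\times\mathbb R}\Big\{\ell(h')+\tfrac12\|h'\|_*^2\Big\},\qquad \delta=\|h\|_*. \tag{9}$$
Once a basis of $W$ is fixed, this is a linear system of order $n+1$ (see Lemma 2). Its solution satisfies $\ell(h)=-\delta^2$.

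If $\delta>1/4$, we take a *descent step*, which leaves $u$ unchanged:
$$x_+=x+\alpha\Delta x,\qquad y_+=y+\alpha\Delta y,\qquad \mu_+=\frac{\mu}{1+\alpha\theta},\qquad \alpha=\frac1{40\delta}. \tag{10}$$

If $\delta\le1/4$, we take a *reweighting step*, which changes only $u$. From the solution of (9), form
$$a=\gamma-2e+\gamma^2r,\qquad g=\gamma b,\qquad J=\{i:|a_i|\le2|g_i|\},\qquad
s_i=\begin{cases}0,&i\in J,\\ g_i/a_i,&i\notin J.\end{cases} \tag{11}$$
Thus $|s_i|<1/2$ for all $i$. Next solve
$$-M\Delta x'+N\Delta y'=0,\qquad (e+s)\frac{\Delta x'}{x}+(e-s)\frac{\Delta y'}{y}=e, \tag{12}$$
and put $b'=\Delta x'/x-\Delta y'/y$. The new weights are
$$u_+=u(e+p),\qquad p_i=\begin{cases}(b_i')^2/\|b'_J\|^2,&i\in J,\\0,&i\notin J.\end{cases} \tag{13}$$
Section 4 shows that both steps are well defined.

```
Input: a parameter ν ≥ 6√n and an accuracy ε > 0.
begin
    x := e;  y := e;  u := e;  μ := 1;
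    while xᵀy > ε do
        compute h and δ from (9);
        if δ > 1/4 then update x, y, μ by (10)      (descent step)
        else update u by (11)–(13)                  (reweighting step)
    end
end
```

**Figure 1.** The algorithm. One pass through the loop is one iteration.

## 3. Properties of the kernel function and the weighted handicap

### 3.1. Properties of the kernel function

The function (3) is strictly convex, and $\psi(1)=\psi'(1)=0$. Hence $\Psi\ge0$. Since its domain is bounded, $\psi$ lies outside the class of eligible kernels used in [1, 9]. We need only the following two estimates.

**Lemma 1.** *Let $0<t<\sqrt2$ and $\gamma=2/(2-t^2)$. If $\gamma|z|\le1/2$, then $0<t\sqrt{1+z}<\sqrt2$ and*
$$\psi\big(t\sqrt{1+z}\big)\le\psi(t)+(\gamma-2)z+\gamma^2z^2. \tag{14}$$
*For every $p\ge0$,*
$$\psi\big(t/\sqrt{1+p}\big)\le\psi(t)+p. \tag{15}$$

*Proof.* We have $1+z>0$ and $2-t^2(1+z)=(2-t^2)(1-(\gamma-1)z)>0$. Therefore
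$$\psi\big(t\sqrt{1+z}\big)-\psi(t)=-\log(1+z)-\log\big(1-(\gamma-1)z\big).$$
Apply $-\log(1+c)\le-c+c^2$, valid for $|c|\le1/2$, to both terms. Since $1+(\gamma-1)^2\le\gamma^2$, this gives (14).

Dividing $t^2$ by $1+p$ increases the first term of (3) by $\log(1+p)\le p$ and does not increase the second. This gives (15). □

### 3.2. Properties of the weighted handicap

The next lemma is the weighted form of a standard estimate for Newton directions (compare [1, Lemmas 7 and 8]). An exact description of the handicap by operator norms is given in [10, Theorem 1.1].

**Lemma 2.** *For every positive $\lambda\in\mathbb R^n$ and every $f\in\mathbb R^n$, there is a unique $(\Delta x,\Delta y)\in W$ with $\lambda\Delta x+\lambda^{-1}\Delta y=f$. Define the matrix $Q(\lambda)$ by*
$$Q(\lambda)f=\lambda\Delta x-\lambda^{-1}\Delta y .$$
*Then, for every positive $\omega$,*
$$K(\omega):=\sup_{\lambda>0}\ \sup_{f\ne0}\frac{\|Q(\lambda)f\|_\omega}{\|f\|_\omega}\le\sqrt{1+4\kappa(\omega)}. \tag{16}$$

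*Proof.* If $f=0$, then $\Delta x_i\Delta y_i=-\lambda_i^2\Delta x_i^2\le0$ for all $i$, and the $P_*(\kappa)$ property forces $\Delta x=\Delta y=0$. So the map $(\Delta x,\Delta y)\mapsto f$ is injective on $W$. Since $\dim W\ge n$, it is bijective, and $\dim W=n$.

For general $f$ we have $(Q(\lambda)f)_i^2=f_i^2-4\Delta x_i\Delta y_i$. In particular, $4\Delta x_i\Delta y_i\le f_i^2$. By (2),
$$-\sum_i\omega_i\Delta x_i\Delta y_i\le4\kappa(\omega)\sum_{i:\,\Delta x_i\Delta y_i\ge0}\omega_i\Delta x_i\Delta y_i\le\kappa(\omega)\|f\|_\omega^2 .$$
Hence $\|Q(\lambda)f\|_\omega^2\le(1+4\kappa(\omega))\|f\|_\omega^2$. □

The infimum defining $\kappa^*$ places no bound on $R(\omega)$. A bound in terms of the input length appears in [4]. The following lemma gives one in terms of $n$ and $\kappa$, at the price of adding $1$ to $K(\omega)$.

**Lemma 3.** *Let $\rho=n^2(1+4\kappa)$. For every positive $\omega$ there is a positive $\omega'$ such that*
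$$R(\omega')\le\rho^{\,n-1}\qquad\text{and}\qquad K(\omega')\le K(\omega)+1 .$$

*Proof.* Number the indices so that $\omega_1\le\dots\le\omega_n$, and set
$$\omega_1'=\omega_1,\qquad \frac{\omega'_{i+1}}{\omega'_i}=\min\Big\{\frac{\omega_{i+1}}{\omega_i},\ \rho\Big\}.$$
Then $R(\omega')\le\rho^{n-1}$, and the numbers $\sigma_i=\sqrt{\omega_i/\omega_i'}$ are nondecreasing. If $\sigma_i<\sigma_j$, then some ratio between positions $i$ and $j$ was cut to $\rho$, so $\omega_j'\ge\rho\,\omega_i'$.

Fix $\lambda$, write $Q=Q(\lambda)$, and define three matrices by
$$A_{ij}=\sqrt{\frac{\omega_i}{\omega_j}}\,Q_{ij},\qquad A'_{ij}=\sqrt{\frac{\omega_i'}{\omega_j'}}\,Q_{ij}=\frac{\sigma_j}{\sigma_i}A_{ij},\qquad B_{ij}=\frac{\min\{\sigma_i,\sigma_j\}}{\max\{\sigma_i,\sigma_j\}}A_{ij}.$$
We know that $\|A\|\le K(\omega)$, and we must bound $\|A'\|$.

First, $\|B\|\le\|A\|$, by Schur's argument for Hadamard products. Let $\phi_i(t)=1/\sigma_i$ for $0\le t\le\sigma_i^2$ and $\phi_i(t)=0$ otherwise. Then $\int\phi_i^2=1$ and $B_{ij}=A_{ij}\int\phi_i\phi_j$. For vectors $f$ and $f'$, the Cauchy–Schwarz inequality gives
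$$f^TBf'=\int\big(f\phi(t)\big)^TA\big(f'\phi(t)\big)\,dt\le\|A\|\,\|f\|\,\|f'\| .$$

Second, $A'_{ij}=B_{ij}$ whenever $\sigma_i\ge\sigma_j$. If $\sigma_i<\sigma_j$, then $B_{ij}=(\sigma_i/\sigma_j)^2A'_{ij}$. Moreover $|Q_{ij}|\le K(e)\le\sqrt{1+4\kappa}$ by (16). In this case,
$$|A'_{ij}-B_{ij}|\le|A'_{ij}|\le\sqrt{\frac{1+4\kappa}{\rho}}=\frac1n .$$
Thus $\|A'-B\|\le1$, and $\|A'\|\le K(\omega)+1$ for every $\lambda$. □

## 4. Analysis of the algorithm

In this section $(x,y,\mu,u)$ is admissible and $\nu\ge6\sqrt n$.

### 4.1. A feasible step size

**Lemma 4.** *If $\delta>1/4$, then the step (10) gives an admissible point and decreases $\Phi$ by at least $1/320$.*

*Proof.* In this proof, $\xi,\eta,\theta,r,b$ refer to the scaled direction $\alpha h$. With $\beta=1/40$, we have
$$\|\alpha h\|_*=\beta,\qquad \ell(\alpha h)=-\beta\delta\le-\beta/4 .$$
Put $m_i=r_i^2+b_i^2+\theta^2$. Since $\gamma_i>1$, the definition (8) gives
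$$\sum_i\gamma_im_i\le\beta^2,\qquad \|\gamma r\|\le\beta,\qquad \nu\theta^2\le\beta^2. \tag{17}$$
In particular $|r_i|,|b_i|,|\theta|\le\beta$, and so $|\xi_i|,|\eta_i|\le3\beta/2$. Hence $x_+$, $y_+$ and $\mu_+$ are positive. The linear equations are preserved because $(\Delta x,\Delta y)\in W$.

By (6), $(v_+)_i^2=v_i^2(1+z_i)$, where $1+z_i=(1+\xi_i)(1+\eta_i)(1+\theta)$. Expanding the product, we find
$$z_i-r_i=(1+\theta)\xi_i\eta_i+\theta(r_i-\theta).$$
The identity $4\xi_i\eta_i=(r_i-\theta)^2-b_i^2$ gives $|\xi_i\eta_i|\le m_i/2$. Also $|\theta(r_i-\theta)|\le r_i^2+\frac54\theta^2\le\frac54m_i$. Since $1+\theta\le3/2$, it follows that $|z_i-r_i|\le2m_i$. By (17),
$$\sum_i\gamma_i|z_i-r_i|\le2\beta^2,\qquad \|\gamma z\|\le\beta+2\beta^2\le\sqrt2\,\beta<\tfrac12 .$$

Lemma 1 therefore applies to every coordinate, and the new point is admissible. Using (14) and $|\gamma_i-2|\le\gamma_i$, we obtain
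$$\Psi(v_+)-\Psi(v)\le\sum_i(\gamma_i-2)r_i+2\beta^2+2\beta^2 .$$
Furthermore,
$$\nu\log\mu_+-\nu\log\mu=-\nu\log(1+\theta)\le-\nu\theta+\nu\theta^2\le-\nu\theta+\beta^2 .$$
Adding these inequalities shows that $\Phi$ changes by at most
$$\ell(\alpha h)+5\beta^2\le-\frac1{160}+\frac1{320}=-\frac1{320}. \qquad\square$$

### 4.2. The reweighting step

We first record what the optimality conditions of (9) say when $\delta$ is small.

**Lemma 5.** *Let $\delta\le1/4$, and let $a,g,J$ be as in (11). For every $(\Delta x',\Delta y')\in W$, with $\xi'=\Delta x'/x$ and $\eta'=\Delta y'/y$,*
$$a^T(\xi'+\eta')+g^T(\xi'-\eta')=0. \tag{18}$$
*Moreover,*
$$v_i^2\ge\tfrac14\quad(i\in J),\qquad \|g_J\|\le\tfrac12,\qquad e^Ta\ge\tfrac\nu2. \tag{19}$$

*Proof.* At the minimizer, the derivative of the objective in (9) vanishes along every direction $(\Delta x',\Delta y',\theta')\in W\times\mathbb R$. This means that
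$$a^T(\xi'+\eta'+\theta'e)+g^T(\xi'-\eta')+(\Gamma\theta-\nu)\theta'=0 .$$
The choice $\theta'=0$ gives (18). The direction $(0,0,1)$ gives
$$e^Ta=\nu-\Gamma\theta. \tag{20}$$

Since $\delta\le1/4$, we have $\gamma_i|r_i|\le1/4$ and $\sqrt{\gamma_i}\,|b_i|\le1/4$. Therefore
$$\tfrac34\gamma_i-2\le a_i\le\tfrac54\gamma_i-2,\qquad |g_i|\le\tfrac14\sqrt{\gamma_i}. \tag{21}$$

Let $i\in J$, so that $|a_i|\le\frac12\sqrt{\gamma_i}$. The upper bound on $a_i$ in (21) gives
$$\tfrac54\gamma_i-2\ge-\tfrac12\sqrt{\gamma_i}\ge-\tfrac12\gamma_i .$$
Hence $\gamma_i\ge8/7$ and $v_i^2=2-2/\gamma_i\ge1/4$.

The lower bound on $a_i$ gives $\frac34\gamma_i-2\le\frac12\sqrt{\gamma_i}$, that is, $(3\sqrt{\gamma_i}+4)(\sqrt{\gamma_i}-2)\le0$. Hence $\gamma_i\le4$ on $J$, and
$$\|g_J\|^2=\sum_{i\in J}\gamma_i^2b_i^2\le4\delta^2\le\tfrac14 .$$

Finally, suppose that $e^Ta<\nu/2$. By (21),
$$\Gamma\le\nu+\tfrac43\big(e^Ta+2n\big)<\tfrac53\nu+\tfrac83n<\nu^2,$$
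because $\nu\ge6\sqrt n$. On the other hand, (20) and $\Gamma\theta^2\le\delta^2$ give $\nu/2<\Gamma\theta\le\frac14\sqrt\Gamma$, so $\Gamma>4\nu^2$. This contradiction proves the last inequality in (19). □

For a positive vector $\omega$, which appears only in the analysis, define
$$G_\omega(u)=n\log\frac{\omega^Tu}{n}-\sum_{i=1}^n\log(\omega_iu_i).$$
The inequality between the arithmetic and geometric means gives $G_\omega(u)\ge0$. Also $G_\omega(e)\le n\log R(\omega)$.

**Lemma 6.** *Let $\delta\le1/4$.*

*(i) The step (11)–(13) is well defined, gives an admissible point, and increases $\Phi$ by at most $1$.*

*(ii) For every positive $\omega$ with $6\sqrt n\,K(\omega)\le\nu$,*
$$\omega^Tu_+\le\Big(1+\frac1{3n}\Big)\omega^Tu,\qquad G_\omega(u_+)\le G_\omega(u)-\frac13. \tag{22}$$

*Proof.* Put
$$f=\sqrt{\frac{xy}{e-s^2}},\qquad \lambda=\frac{f(e+s)}{x},\qquad\text{so that}\qquad \lambda^{-1}=\frac{f(e-s)}{y}.$$
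After multiplication by $f$, the second equation of (12) reads $\lambda\Delta x'+\lambda^{-1}\Delta y'=f$. By Lemma 2, the system (12) has a unique solution.

This solution satisfies $\xi'+\eta'=e-sb'$ and $\xi'-\eta'=b'$. Substitute these into (18). Since $a_is_i=g_i$ outside $J$ and $s_i=0$ on $J$, we get
$$e^Ta+g_J^Tb'_J=0 .$$
By (19) and the Cauchy–Schwarz inequality,
$$\|b'_J\|\ge\nu. \tag{23}$$
In particular, $p$ is well defined, $p\ge0$ and $e^Tp=1$. The step replaces $v_i$ by $v_i/\sqrt{1+p_i}$ and leaves $x,y,\mu$ unchanged. Part (i) now follows from (15).

For (ii), note that $(Q(\lambda)f)_i=\sqrt{x_iy_i}\;b_i'$ for $i\in J$. By (19), $x_iy_i\ge\mu u_i/4$ for these indices. For all indices, $f_i^2\le\frac43x_iy_i\le\frac83\mu u_i$. Consequently,
$$\frac\mu4\sum_{i\in J}\omega_iu_i(b_i')^2\le\|Q(\lambda)f\|_\omega^2\le K(\omega)^2\|f\|_\omega^2\le\frac83\,\mu\,K(\omega)^2\,\omega^Tu .$$
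Dividing by $\frac\mu4\|b'_J\|^2$ and using (23), we obtain
$$\sum_i\omega_iu_ip_i\le\frac{32K(\omega)^2}{3\nu^2}\,\omega^Tu\le\frac{8}{27n}\,\omega^Tu\le\frac1{3n}\,\omega^Tu .$$
This is the first inequality in (22).

By concavity, $\log(1+p_i)\ge p_i\log2$ for $0\le p_i\le1$. Therefore
$$G_\omega(u_+)-G_\omega(u)\le n\log\Big(1+\frac1{3n}\Big)-\log2\le\frac13-\log2<-\frac13. \qquad\square$$

## 5. Complexity of the algorithm

The initial point is admissible and has $\Phi=0$. By Lemmas 4 and 6(i), all later points are admissible, for every choice of $\nu\ge6\sqrt n$. We first count the reweighting steps.

**Lemma 7.** *Let $\omega>0$, $R=R(\omega)$ and $\nu\ge6\sqrt n\max\{1,K(\omega)\}$. The algorithm takes at most $3n\log R$ reweighting steps, and every iterate satisfies*
$$x^Ty\le2nR^2\mu .$$

*Proof.* Descent steps do not change $u$. Each reweighting step decreases the nonnegative quantity $G_\omega(u)$ by at least $1/3$, and initially this quantity is at most $n\log R$. This proves the first claim.

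By (22), we then have at all times
$$\omega^Tu\le\Big(1+\frac1{3n}\Big)^{3n\log R}\omega^Te\le R\,\omega^Te .$$
Hence $e^Tu\le\omega^Tu/\min_i\omega_i\le nR^2$. Admissibility gives $x^Ty\le2\mu\,e^Tu$, and the second claim follows. □

### 5.1. Total iteration bound

**Theorem 1.** *Consider a $P_*(\kappa)$-HLCP for which $x=y=e$ is feasible. Let $\omega>0$, $R=R(\omega)$ and $\nu\ge6\sqrt n\max\{1,K(\omega)\}$. The algorithm of Figure 1 returns a strictly feasible pair with $x^Ty\le\epsilon$ after at most*
$$T(\nu,R)=320\,\nu\log\frac{2nR^2}{\epsilon}+963\,n\log R+1 \tag{24}$$
*iterations.*

*In particular, let $\bar\kappa\ge0$ and $\nu=6\sqrt{(1+4\bar\kappa)n}$. Then the number of iterations is*
$$\mathbf O\Big(\sqrt{(1+\bar\kappa)n}\,\log\frac{nR(\omega)}{\epsilon}+n\log R(\omega)\Big)$$
*for every $\omega>0$ with $\kappa(\omega)\le\bar\kappa$. The implied constant is absolute.*

*Proof.* Suppose that $x^Ty>\epsilon$ after $k_1$ descent steps and $k_2$ reweighting steps. Lemma 7 gives $\mu>\epsilon/(2nR^2)$. Since $\Psi\ge0$, Lemmas 4 and 6(i) give
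$$-\nu\log\frac{2nR^2}{\epsilon}<\nu\log\mu\le\Phi\le k_2-\frac{k_1}{320}.$$
Together with $k_2\le3n\log R$, this yields
$$k_1+k_2\le320\,\nu\log\frac{2nR^2}{\epsilon}+321\,k_2\le T(\nu,R)-1 .$$
This holds before every iteration, which proves (24). The last assertion follows from (16). □

**Remark 1.** The proof uses only that a descent step keeps $u$ fixed, preserves admissibility and lowers $\Phi$ by at least $1/320$. The default step size may therefore be replaced by any line search on $\Phi$ that does at least as well.

### 5.2. Choice of the parameter

The bound $\bar\kappa$ need not be known.

**Theorem 2.** *Consider a $P_*(\kappa)$-HLCP for which $x=y=e$ is feasible. Runs of the algorithm with the parameters $\nu_j=6\cdot2^j\sqrt n$, $j=0,1,\dots$, can be combined to find a strictly feasible pair with $x^Ty\le\epsilon$ within the following total numbers of iterations.*

*(i) If $\kappa$ is given:*
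$$\mathbf O\Big(\sqrt{1+\kappa^*}\,\Big(\sqrt n\log\frac n\epsilon+n^2\log\big(n(1+\kappa)\big)\Big)\Big).$$

*(ii) If no bound on any handicap is given, then simultaneously for every $\omega>0$:*
$$\mathbf O\Big(\log^2\big(2+\kappa(\omega)\big)\Big(\sqrt{(1+\kappa(\omega))n}\,\log\frac{nR(\omega)}\epsilon+n\log R(\omega)\Big)\Big).$$

*Proof.* For (i), let $R_0=(n^2(1+4\kappa))^{n-1}$. For $j=0,1,\dots$ in turn, start the algorithm afresh with parameter $\nu_j$ and allow it $\lfloor T(\nu_j,R_0)\rfloor$ iterations. Stop at the first success.

Choose $\omega$ with $\sqrt{1+4\kappa(\omega)}\le\sqrt{1+4\kappa^*}+1$. Lemmas 2 and 3 provide a vector $\omega'$ with
$$R(\omega')\le R_0,\qquad K(\omega')\le\sqrt{1+4\kappa^*}+2\le3\sqrt{1+4\kappa^*}.$$
Let $j_*$ be the least $j$ with $2^j\ge3\sqrt{1+4\kappa^*}$. By Theorem 1, run $j_*$ succeeds if no earlier run does. Since $T(\nu_j,R_0)\le2^jT(\nu_0,R_0)$, the total number of iterations is at most
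$$2^{j_*+1}\,T(\nu_0,R_0)\le12\sqrt{1+4\kappa^*}\;T(6\sqrt n,R_0).$$
Part (i) follows, because $\log R_0=\mathbf O(n\log(n(1+\kappa)))$.

For (ii), interleave the runs. In round $k=1,2,\dots$, run $j$ performs one iteration if $(j+1)^2$ divides $k$. The first $k$ rounds contain at most $2k$ iterations in all, and $\lfloor k/(j+1)^2\rfloor$ of them belong to run $j$.

Given $\omega$, take the least $j$ with $2^j\ge\sqrt{1+4\kappa(\omega)}$. By (16) and Theorem 1, some run succeeds within $2(j+1)^2\,T(\nu_j,R(\omega))$ iterations in total. Since $j+1=\mathbf O(\log(2+\kappa(\omega)))$ and $\nu_j=\mathbf O(\sqrt{(1+\kappa(\omega))n})$, part (ii) follows. □

## 6. An example

We compare the proved bounds on the Csizmadia matrix, which is used in [3, 4] to show how large the handicap can be. No numerical experiments are reported. Let $n\ge4$, $N=I$, $q=e-Me$, and
$$M_{ij}=\begin{cases}1,&i=j,\\-1,&i>j,\\0,&i<j.\end{cases}$$

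Take $\Delta x_1=1$, $\Delta x_i=2^{i-2}$ for $2\le i\le n-1$, and $\Delta x_n=2^{n-3}$. With $\Delta y=M\Delta x$, the products $\Delta x_i\Delta y_i$ are $1,0,\dots,0,-4^{n-3}$. Thus every valid $\kappa$ satisfies $1+4\kappa\ge4^{n-3}$.

Now let $\omega_i=4^{-i}$. For arbitrary $\Delta x$, put $\Delta y=M\Delta x$ and $z_i=2^{-i}\Delta x_i$. Then
$$\sum_i\omega_i\Delta x_i\Delta y_i=\sum_iz_i^2-\sum_{j<i}2^{j-i}z_iz_j\ge\sum_iz_i^2-\frac12\sum_{j<i}2^{j-i}(z_i^2+z_j^2)\ge0 .$$
So $\kappa(\omega)=0$ and $R(\omega)=4^{n-1}$, and Theorem 1 applies with $\nu=6\sqrt n$.

**Table 1.** Order of the guaranteed iteration bounds, using the exact value $1+4\kappa(e)=4^{n-3}$ quoted in [4].

| Method | Iteration bound |
|---|---|
| Large-update method of [1] | $4^n\sqrt n\,\log n\,\log\frac n\epsilon$ |
| Small-update method of [1] | $4^n\sqrt n\,\log\frac n\epsilon$ |
| Method of [10] | $2^n\,n^{9/8}\log\frac n\epsilon$ |
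| Figure 1 with $\nu=6\sqrt n$ | $\sqrt n\,\log\frac n\epsilon+n^2$ |

A triangular problem can of course be solved directly, and the ellipsoid scheme of [4] is also polynomial here. The algorithm of Figure 1 attains its bound in a single run, using neither the triangular structure nor the vector $\omega$.

## 7. Concluding remarks

For a $P_*(\kappa)$-HLCP with the feasible starting point $x=y=e$, we have reduced the coefficient of $\log\frac1\epsilon$ in the iteration bound from $\mathbf O((1+2\kappa)\sqrt n)$ in [1] to $\mathbf O(\sqrt{(1+\kappa^*)n})$. The price is an additive term that does not depend on $\epsilon$ and contains $\kappa$ only inside a logarithm. The result concerns the algorithm of Figure 1 and its restarts. It makes no new claim about the algorithm of [1].

Two limitations remain. First, the term $n\log R$ in (4) is absorbed by the leading term when $\bar\kappa\ge n$, but we do not know whether it can be removed for smaller $\bar\kappa$. Second, $\kappa^*$ itself can be exponential in the input length [4, Proposition 1.6], so our bounds do not give a polynomial algorithm for all $P_*$ problems.
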